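# On the Expected Waiting Time of Thompson Sampling for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long Gaussian process Thompson sampling (GP-TS) takes, on average, to find a $\Delta$-optimal input when the objective is drawn from the GP prior. Existing regret bounds do not even show that this mean is finite. We prove the following.

(i) On a finite domain $\mathcal X$ with a nonsingular kernel matrix, the mean time to the first optimal query is exactly $|\mathcal X|$, as for random search.

(ii) For Matérn-$\nu$ kernels on $[0,1]^d$ without noise, the mean time to the first $\Delta$-optimal query is $\Theta(\Delta^{-d/(2\nu)})$, and every higher moment is infinite.

(iii) With noise, the expected number of rounds, over an infinite horizon, in which the recommended input is not $\Delta$-optimal is $\Theta(\Delta^{-1-d/(2\nu)})$ if $d>2\nu$, and $\tilde O(\Delta^{-2})$ otherwise.

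(iv) In every dimension, a version of GP-UCB needs only polylogarithmically many rounds without noise and $\tilde O(\Delta^{-2})$ rounds with noise.

## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by choosing queries from a Gaussian process (GP) model. Two of its standard algorithms are GP-UCB (Srinivas et al., 2010) and GP-TS (Russo and Van Roy, 2014). When the objective is a GP sample path, their classical expected regret bounds agree up to logarithmic factors.

Takeno and Iwazaki (2026) recently proved two contrasting results about GP-TS. Their Theorem 3.1 gives a two-armed instance in which an unexpectedly good first arm keeps GP-TS away from the optimum for $T/2$ rounds, with probability $\Omega(T^{-17})$. Their Theorem 3.3 shows that the expected number of $\Delta$-suboptimal queries among the first $T$ is only polylogarithmic in $T$.

Together these results raise a question in which no horizon appears: *what is the mean length of the initial run of bad queries?* The upper bound shows that this run exceeds $T$ with probability at most $\mathrm{polylog}(T)/T$, which is not summable. The lower bound is summable. Thus, it is unclear whether rare traps make the mean infinite, change its order, or have no effect.

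This paper shows that the mean is finite, and that the traps can change its order. Our contributions are the following.

1. Theorem 3.1 computes the mean exactly on finite domains. It depends on neither the kernel nor the noise level.
2. Theorem 3.2 gives a lower bound for Matérn kernels, valid for every rule that turns the data of GP-TS into a recommendation.
3. Theorem 3.3 gives an upper bound for all $\nu>0$. It matches the lower bound up to constants without noise, and with noise when $d>2\nu$.
4. Theorem 3.4 shows that this cost is paid neither by a version of GP-UCB nor by a median run of GP-TS.

### 1.1 Related Work

Bayesian analyses of GP-TS bound cumulative or simple regret at a fixed horizon (Russo and Van Roy, 2014; Kandasamy et al., 2018; Takeno and Iwazaki, 2026). The last of these is closest to our work. We borrow from it the device of exchanging the objective and the posterior sample inside a count of rounds, and the idea of starting a trap with a large first observation. We know of no earlier bound on the mean waiting time of GP-TS on a continuous domain.

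In the frequentist Matérn setting, reaching accuracy $\Delta$ requires order $\Delta^{-d/\nu}$ exact queries (Bull, 2011) or order $\Delta^{-2-d/\nu}$ noisy queries (Scarlett et al., 2017) in the worst case. Wang et al. (2026) show that GP-TS attains the former rate up to a logarithm. The two sharp rates in this paper are the square roots of these. On noise-free sample paths, other algorithms are known to need only polylogarithmically many queries in some cases (de Freitas et al., 2012; Grill et al., 2018).

With finitely many arms, Thompson sampling identifies the best arm slowly (Russo, 2016) and has heavy-tailed regret (Fan and Glynn, 2021). Sukenik and Merlis (2026) study its expected sample complexity for fixed arm means. Sellke and Valiant (2026) prove that, for independent arms, it is 2-competitive in mistakes at any horizon independent of the arms. Our waiting times depend on the objective, so that guarantee does not apply. The gaps between optimal pulls were used by Agrawal and Goyal (2012), and a related martingale by Liu and Li (2016). Without observations, Theorem 3.1 reduces to an elementary identity in randomized guessing (see Boztaş, 2012).

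Our counting lemmas follow the localization approach of Iwazaki (2025). Expected covering bounds for near-optimal sets were obtained by Grill et al. (2018) for Brownian motion and by Zheng (2026) for smooth kernels. We prove the version that we need for all $\nu>0$.

## 2 Preliminaries

### 2.1 Problem Setup

In round $t\ge1$, an algorithm queries $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$. Let $\mathcal D_t=\{(x_s,y_s)\}_{s\le t}$, $x^*=\arg\max f$, $f^*=f(x^*)$, and $r_t=f^*-f(x_t)$. All ties are broken by one fixed measurable rule. We call $x$ *$\Delta$-good* if $f^*-f(x)\le\Delta$. The *hitting time* is
$$\tau_\Delta=\min\{t\ge1: r_t\le\Delta\}.$$

Under noise, the user cannot tell which query is good. Hence, we also consider a $\mathcal D_t$-measurable recommendation $\hat x_t$ and its *waiting time*
$$W_\Delta=\#\{t\ge1: f^*-f(\hat x_t)>\Delta\}.$$
This count runs over an infinite horizon. Without noise, recommending the best query gives $W_\Delta=\tau_\Delta-1$.

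### 2.2 Gaussian Process Regression

**Assumption 2.1.** The objective satisfies $f\sim\mathcal{GP}(0,k)$ with $k(x,x)\le1$. The noise variables are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, independent of $f$.

**Assumption 2.2.** The domain is $\mathcal X=[0,1]^d$, and $k$ is the unit-variance Matérn kernel with smoothness $\nu>0$ and lengthscale $\ell$.

We write $\mu_t$ and $\sigma_t$ for the posterior mean and standard deviation, and $\Pr_t$ and $\mathbb E_t$ for conditioning on $\mathcal D_t$. For $\Delta\in(0,1]$, define
$$L=\log(e/\Delta),\qquad \Psi(\Delta)=\Delta^{-\frac d{2\nu}}\Bigl(1+\frac{\sigma^2}{\Delta}\Bigr).$$
The notation $\tilde O$ hides powers of $L$. Unless stated otherwise, the constants $c,C>0$ depend only on $d,\nu,\ell$ and an upper bound on $\sigma$. They may change from line to line.

### 2.3 Gaussian Process Thompson Sampling

GP-TS draws a fresh sample $g_{t+1}$ from the posterior given $\mathcal D_t$ and queries $x_{t+1}=\arg\max g_{t+1}$. Thus, $f$ and $g_{t+1}$ are i.i.d. given $\mathcal D_t$. In particular, for every $\mathcal D_t$-measurable set $A$,
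$$\Pr\nolimits_t(x^*\in A)=\Pr\nolimits_t(x_{t+1}\in A).\tag{1}$$

## 3 Waiting Time Analysis

### 3.1 Exact Mean on Finite Domains

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, $\mathcal X$ is finite, and the kernel matrix is nonsingular. Let $\tau^{(m)}$ be the round in which GP-TS queries $x^*$ for the $m$-th time. Then $\mathbb E[\tau^{(1)}]=|\mathcal X|$. If $\sigma>0$, then $\mathbb E[\tau^{(m)}]=m|\mathcal X|$ for all $m\ge1$.*

These are exactly the means for uniform sampling with replacement. However much GP-TS has learned, the mean gap between consecutive optimal queries stays at $|\mathcal X|$. In the instance of Takeno and Iwazaki (2026), the initial run of bad queries has mean length exactly one.

**Proof sketch.** By (1), the probability that $x^*$ is still unqueried equals the probability that the next query is new. Summing over rounds counts the distinct inputs ever queried. See Appendix A.

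### 3.2 Lower Bounds on Continuous Domains

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold, and run GP-TS with any recommendation rule.*

1. *For all $\Delta\in(0,1]$, $\ \mathbb E[W_\Delta]\ge c\,\Psi(\Delta)$.*
2. *For all $\Delta,\varepsilon>0$, $\ \sum_{t\ge1}t^\varepsilon\Pr(f^*-f(\hat x_t)>\Delta)=\infty$.*
3. *If $\nu>2$ and $\sigma>0$ is fixed, then $\mathbb E[W_\Delta]\ge\Delta^{-2}L^{-C}$ for all sufficiently small $\Delta$.*

*In particular, if $\sigma=0$, then $\mathbb E[\tau_\Delta]\ge c\Delta^{-d/(2\nu)}$ for $\Delta\le1$, and $\mathbb E[\tau_\Delta^{1+\varepsilon}]=\infty$.*

The quantity $\Psi(\Delta)$ is the order of the number of queries needed to bring the posterior standard deviation down to $\sqrt\Delta$ on the whole domain. Part 2 shows that the failure probability is never $O(t^{-1-\varepsilon})$, however large the tolerance. The finiteness of the mean is therefore a borderline question.

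**Proof sketch.** Exchanging $f$ and $g_{t+1}$ shows that $\mathbb E[W_\Delta]$ is the expected number of rounds in which the sample promises to beat the recommendation by more than $\Delta$. Consider a region whose posterior mean lies a constant below the best value, and whose standard deviation is $s$. A sample rarely peaks there. When it does, it overshoots the best value by order $s^2$. Hence, every visit to the region has a constant chance of being counted until $s$ falls to $\sqrt\Delta$, however long the visits take to occur. See Appendix B.

### 3.3 Upper Bounds on Continuous Domains

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold, and run GP-TS with $\hat x_t=\arg\max\mu_t$. Then, for all $\Delta\in(0,1]$,*
$$\mathbb E[\tau_\Delta]+\mathbb E[W_\Delta]\le C\,\Psi(\Delta)+C\sigma^2\Delta^{-2}L^C .$$
*Consequently, $\mathbb E[W_\Delta]=\Theta(\Psi(\Delta))$ if $\sigma=0$ or $d>2\nu$, and $\mathbb E[\tau_\Delta]=\Theta(\Delta^{-d/(2\nu)})$ if $\sigma=0$.*

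For comparison, Theorem 3.3 of Takeno and Iwazaki (2026) yields only $\mathbb E[\min\{\tau_\Delta,T\}]\le\Delta^{-2-d/\nu}\mathrm{polylog}(T)$. Our bound removes the horizon, and it halves the exponent when $d>2\nu$.

**Proof sketch.** A union bound over rounds would bring back a factor $\log T$, so we compare two tolerances within a single round. Let $Z_t=f^*-\max\mu_t$. The Gaussian isoperimetric inequality and (1) give
$$\Pr\nolimits_t(Z_t>\Delta)\le\varepsilon\Pr\nolimits_t(Z_t>\Delta/2)+\Pr\nolimits_t(x_{t+1}\in U_t).$$
Roughly, $U_t$ consists of the inputs whose posterior variance exceeds $\Delta$ times their estimated gap. Each query in $U_t$ is informative, so the expected number of such queries over all time is bounded. Iterating the inequality removes its first term. See Appendix C.

### 3.4 Comparison with GP-UCB and with the Median

We compare GP-TS with the following version of GP-UCB, where $C_1$ is the constant of Lemma E.2:
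$$x_{t+1}=\arg\max_x\ \mu_t(x)+\psi_t(\sigma_t(x)),\qquad\psi_t(s)=C_1s\sqrt{\log\bigl(e(t+2)^3/s\bigr)},\tag{2}$$
with $\psi_t(0)=0$. This rule does not depend on $\Delta$.

**Theorem 3.4.** *Suppose that Assumptions 2.1 and 2.2 hold. Under rule (2) with $\hat x_t=\arg\max\mu_t$,*
$$\mathbb E[\tau_\Delta]+\mathbb E[W_\Delta]=\tilde O(1+\sigma^2\Delta^{-2}).$$
*Under GP-TS, the median of $\tau_\Delta$ satisfies the same bound.*

Without noise, the mean hitting time of GP-TS is thus polynomial in $1/\Delta$, while its median is polylogarithmic. The table collects our results for $\mathbb E[W_\Delta]$ at a fixed noise level.

| Setting | GP-TS | Rule (2) |
|---|---|---|
| $\sigma=0$ | $\Theta(\Delta^{-d/(2\nu)})$ | $\tilde O(1)$ |
| $\sigma>0$, $d>2\nu$ | $\Theta(\Delta^{-1-d/(2\nu)})$ | $\tilde O(\Delta^{-2})$ |
| $\sigma>0$, $d\le2\nu$ | $\tilde O(\Delta^{-2})$, tight up to logarithms if $\nu>2$ or $d=2\nu$ | $\tilde O(\Delta^{-2})$ |

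**Proof sketch.** Rule (2) can remain unsuccessful only by making queries whose regret is comparable to their posterior standard deviation. There are few such queries, because near-optimal sets are small. See Appendix D.

## 4 Conclusion and Discussion

We determined the mean waiting time of GP-TS exactly on finite domains. For Matérn kernels, we determined it up to constants when $\sigma=0$ or $d>2\nu$. In these cases GP-TS pays for resolving the entire domain to accuracy $\sqrt\Delta$, a cost that rule (2) avoids. The following cases remain open.

- **Noisy, rough, and low-dimensional objectives.** If $\sigma>0$, $\nu\le2$, and $d<2\nu$, we do not match the term $\Delta^{-2}$ from below.
- **Hitting time under noise.** For $\sigma>0$, our lower bounds concern $W_\Delta$ only. The mean of $\tau_\Delta$ may be smaller, since a good input can be queried without being recognized.
- **Other algorithms.** Both bounds use exact probability matching. We do not know their analogues for approximate posterior sampling.

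## A Proof of Theorem 3.1

Let $n_t(x)$ be the number of queries of $x$ in the first $t$ rounds. By (1),
$$\mathbb E[\tau^{(m)}]=\sum_{t\ge0}\Pr(n_t(x^*)<m)=\sum_{t\ge0}\Pr(n_t(x_{t+1})<m)=\mathbb E\sum_{x\in\mathcal X}\min\{m,n_\infty(x)\}.$$
It remains to show that $n_\infty(x)\ge m$ almost surely, where $m=1$ if $\sigma=0$.

Let $K$ be the kernel matrix, and suppose that $n_t(x)<m$. The variance of $f(x)$ given $\mathcal D_t$ and all other values of $f$ is at least
$$v=\bigl((K^{-1})_{xx}+(m-1)/\sigma^2\bigr)^{-1}>0,$$
with the convention $0/0=0$. Hence, the posterior is the law of $f'+\sqrt v\,\xi e_x$. Here $e_x$ is the indicator of $x$, $\xi$ is standard normal, and $f'$ is an independent Gaussian vector with mean $\mu_t$ and variances at most one.

By Markov's inequality, $\|f'\|_\infty\le\|\mu_t\|_\infty+2|\mathcal X|$ with probability at least $1/2$. Therefore,
$$\Pr\nolimits_t(x_{t+1}=x)\ge\tfrac12\Pr\nolimits_t\bigl(\sqrt v\,\xi>2\|\mu_t\|_\infty+4|\mathcal X|\bigr).$$
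The martingale $\mu_t$ is bounded in $L^1$, so $\sup_t\|\mu_t\|_\infty<\infty$ almost surely. Thus, $\sum_t\Pr_t(x_{t+1}=x)=\infty$ on the event $\{n_\infty(x)<m\}$. By the conditional Borel–Cantelli lemma, $x$ is then queried infinitely often, so this event is null. ∎

## B Proof of Theorem 3.2

The constant $C_0$, the bumps $\varphi_{z,w}$, and the function $\bar\Phi$ are defined in Appendix E. Fix $\Delta>0$ and $a\ge\max\{4C_0,\Delta\}$, and put $\theta=\Delta/a\le1$. In Steps 1 and 2, constants may also depend on $a$.

**Step 1: a large first observation.** Choose $Q\in\{[0,\frac13]^d,[\frac23,1]^d\}$ at distance at least $1/6$ from $x_1$. Then $k(x_1,\cdot)\le1-\kappa$ on $Q$ for a constant $\kappa>0$. Moreover, $\mu_1=Yk(x_1,\cdot)$ with $Y\sim\mathcal N(0,1/(1+\sigma^2))$. Put $Y_0=(3a+4C_0)/\kappa$ and
$$E_t=\{Y_0\le Y\le Y_0+1\}\cap\Bigl\{\max_{1\le s\le t}\|\mu_s-\mu_1\|_\infty\le2C_0\Bigr\},\qquad E_\infty=\bigcap_{t\ge1}E_t .$$
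Given $\mathcal D_1$, the process $\|\mu_s-\mu_1\|_\infty$ is a submartingale with mean at most $\mathbb E_1\|f-\mu_1\|_\infty\le C_0$. Doob's inequality gives $\Pr(E_\infty)\ge\frac12\Pr(Y_0\le Y\le Y_0+1)\ge c$. On $E_t$, we have
$$\|\mu_t\|_\infty\le C,\qquad\mu_t(x_1)-\mu_t(x)\ge3a\quad(x\in Q).$$

**Step 2: one round.** Let $n_t$ be the number of queries in $Q$ up to round $t$, and let $e_t=\Pr_t(f^*-f(\hat x_t)>\Delta)$. For $\delta\in(0,1]$, put
$$J_\delta=\lceil\delta^{-1/(2\nu)}\rceil,\qquad n(\delta)=J_\delta^d\bigl(1+\lfloor\sigma^2/\delta\rfloor\bigr)\ge\Psi(\delta)/2 .$$
We claim that on $E_t$ there is a $\mathcal D_t$-measurable $p_t\in(0,1]$ such that

- (a) $p_t\ge e^{-C/\delta}$ for every $\delta\in(0,1]$ with $n_t<n(\delta)$;
- (b) $p_t\ge\Pr_t(x_{t+1}\in Q)$;
- (c) $e_t\ge\frac13p_t^{1+6\theta}$.

If $\mu_t(\hat x_t)<\mu_t(x_1)-\Delta$, then $e_t\ge1/2$, and we take $p_t=1$. Otherwise, $\mu_t(\hat x_t)-\mu_t\ge2a$ on $Q$, and in particular $\hat x_t\notin Q$. We then set
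$$G=\max_Qf-f(\hat x_t),\qquad u(y)=\Phi^{-1}(\Pr\nolimits_t(G\le y)),\qquad p_t=\Pr\nolimits_t(G>0).$$

For (a), split $Q$ into $J_\delta^d$ cubes of side $w=1/(3J_\delta)$. One of them, with center $z$, has at most $\lfloor\sigma^2/\delta\rfloor$ queries in its interior. Applying (7) to $\varphi_{z,w}$ shows that $f(z)-f(\hat x_t)$ has posterior variance at least $c\delta$. Its posterior mean is at least $-C$. Hence, $p_t\ge\bar\Phi(C/\sqrt\delta)$, which gives (a).

Some $\delta$ always satisfies $n_t<n(\delta)$, so $G$ dominates a nondegenerate Gaussian variable and $u<\infty$. Also, $G\le-2a+2\|f-\mu_t\|_\infty$, so Markov's inequality gives $u(-a)\ge0$. By Lemma E.1, $u$ is finite and concave on $[-a,\infty)$. It is therefore continuous at zero, and $\Pr_t(G=0)=0$. Since $x^*\in Q$ implies $G\ge0$, (1) gives (b).

For (c), put $u_0=u(0)\ge0$, so that $p_t=\bar\Phi(u_0)\le e^{-u_0^2/2}$. Concavity and $u(-a)\ge0$ give $u(\Delta)\le(1+\theta)u_0$. The Gaussian hazard rate at $y\ge0$ is at most $1+y$. Thus,
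$$e_t\ge\Pr\nolimits_t(G>\Delta)\ge\bar\Phi((1+\theta)u_0)\ge p_te^{-\theta u_0(1+2u_0)}\ge p_te^{-\theta(1+3u_0^2)}\ge e^{-1}p_t^{1+6\theta}.$$

**Proof of part 1.** Take $a=4C_0$ and $n=n(\Delta)$. On $E_t\cap\{n_t<n\}$, properties (a) and (c) give $e_t\ge cp_t$. Hence,
$$\mathbb E[W_\Delta]=\sum_{t\ge1}\mathbb E[e_t]\ge c\,\mathbb E\sum_{t\ge1}\mathbf 1\{E_t,\ n_t<n\}\,p_t .$$
If $\Pr(E_\infty,\ n_\infty<n)>0$, the right side is infinite by (a). Otherwise, (b) and $n_1=0$ bound it from below by
$$c\,\mathbb E\sum_{t\ge1}\mathbf 1\{E_t,\ n_t<n,\ x_{t+1}\in Q\}\ge cn\Pr(E_\infty).$$
This is at least a constant multiple of $\Psi(\Delta)$.

**Proof of part 2.** Almost surely on $E_\infty$, we have $\sum_tp_t=\infty$. This follows from (a) if $n_\infty<\infty$, and from (b) and the conditional Borel–Cantelli lemma if $n_\infty=\infty$.

Choose $a$ so large that $6\theta\le\varepsilon/2$. Considering the cases $p_t\ge t^{-2}$ and $p_t<t^{-2}$ separately, we obtain
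$$p_t\le t^\varepsilon p_t^{1+\varepsilon/2}+t^{-2}\le3t^\varepsilon e_t+t^{-2}.$$
Thus, $\sum_tt^\varepsilon e_t=\infty$ with positive probability, which proves part 2. The statements about $\tau_\Delta$ follow from parts 1 and 2 by recommending the best query.

**Proof of part 3.** For $\nu>2$, $f$ is a Gaussian element of $C^2(\mathcal X)$. Let $x_0$ be the center of the cube. The function $-\|x-x_0\|^2$ belongs to the RKHS, so each of its $C^2$-neighborhoods has positive probability. Hence, on an event $F$ of probability $p>0$,
$$f^*-f(x)\ge\tfrac12\|x-x^*\|^2,\qquad\|\nabla f(x)\|\le3\|x-x^*\|\qquad(x\in\mathcal X).$$
Theorem 3.5 of Takeno and Iwazaki (2026) applies for $\nu>2$ and fixed $\sigma>0$. It gives $\sum_{t\le T}r_t\le B_T$ with probability at least $1-p/4$, where $B_T=O(\sqrt T\log^CT)$.

Suppose that both events hold, $t\le T$, and $\hat x_t$ is $\Delta$-good. Then
$$|\partial_1f(\hat x_t)|\le5\sqrt\Delta,\qquad\sum_{s\le t}\|x_s-\hat x_t\|^2\le J:=4B_T+4T\Delta .$$
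The second inequality is $\mathcal D_t$-measurable. When it holds, apply (7) with $v(x)$ equal to the first coordinate of $x-\hat x_t$. This shows that $\partial_1f(\hat x_t)$ has posterior variance at least $c/(1+J/\sigma^2)$. Therefore, the two inequalities hold together with probability at most $C\sqrt{\Delta(1+J/\sigma^2)}$.

Take $T=\lfloor\Delta^{-2}L^{-A}\rfloor$ with a large constant $A$. For small $\Delta$, the last bound is at most $p/4$. Thus, each $\hat x_t$ with $t\le T$ fails to be $\Delta$-good with probability at least $p/2$, and $\mathbb E[W_\Delta]\ge pT/2$. ∎

## C Proof of Theorem 3.3

For $t\ge0$, put $M_t=\max\mu_t$, $\Gamma_t(x)=M_t-\mu_t(x)$, and $Z_t=f^*-M_t$.

**Step 1: coarse and fine times.** Let $h=c\Delta/L$ and $b=C_1\sqrt{\log(100e/h)}$, with $c$ so small that $bh\le\Delta/4$. By Lemma E.2, each of $f$ and $g_{t+1}$ lies in the band $\mu_t\pm b\max\{\sigma_t,h\}$ with conditional probability at least $0.99$. When both do, $g_{t+1}(x_{t+1})\ge g_{t+1}(x^*)$ gives
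$$r_{t+1}\le2b\max\{\sigma_t(x^*),h\}+2b\max\{\sigma_t(x_{t+1}),h\}.\tag{3}$$

Call $t$ *coarse* if $\Pr_t(\sigma_t(x^*)>h)>0.1$, and *fine* otherwise. Let $N_{\rm co}$ be the number of coarse times.

At a coarse time, exchangeability shows that $\sigma_t(x_{t+1})>h$ and $\sigma_t(x_{t+1})\ge\sigma_t(x^*)$ hold together with conditional probability at least $0.05$. By (3), round $t+1$ is therefore counted by the variable $P(h,b)$ of Lemma E.5 with conditional probability at least $0.03$. Hence,
$$\mathbb E[N_{\rm co}]\le C(1+\sigma^2\Delta^{-2})L^C.\tag{4}$$
At a fine time, we have
$$\Pr\nolimits_t\bigl(f^*\le\mu_t(x^*)+\Delta/4\bigr)\ge0.89,\tag{5}$$
and the same holds for $g_{t+1}$ and its maximizer.

**Step 2: comparing two tolerances.** Fix $\varepsilon\in(0,1)$, and let $c_\varepsilon\in(0,1]$ be chosen below. For $j\ge0$, define
$$H_j=2^j\Delta,\qquad w_j=1+|\log H_j|,\qquad s_j^2=c_\varepsilon\Delta H_j/w_j .$$
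The sets $\mathcal X_j=\{x:H_j\le\Delta+\Gamma_t(x)<2H_j\}$ partition $\mathcal X$. Put
$$R_j=\{x\in\mathcal X_j:\sigma_t(x)\le s_j\},\qquad U_t(\Delta)=\mathcal X\setminus\bigcup_jR_j .$$

**Lemma C.1.** *If $c_\varepsilon$ is sufficiently small, independently of $t$ and $\Delta\in(0,1]$, then*
$$\Pr\nolimits_t(Z_t>\Delta)\le\varepsilon\Pr\nolimits_t(Z_t>\Delta/2)+\Pr\nolimits_t(x_{t+1}\in U_t(\Delta)).$$

*Proof.* For nonempty $R_j$, let $G_j=\sup_{R_j}f-M_t$ and $u_j(y)=\Phi^{-1}(\Pr_t(G_j\le y))$.

We have $s_j\le H_j\sqrt{c_\varepsilon/w_j}$, and $s\sqrt{\log(e/s)}$ is increasing on $(0,1]$. Thus, Lemma E.2 with $s=\min\{s_j,1\}$ gives, for small $c_\varepsilon$,
$$\mathbb E_t\sup_{R_j}|f-\mu_t|\le C_0H_j\sqrt{2c_\varepsilon\log(e/c_\varepsilon)}\le H_j/8 .$$
On $R_j$ we have $\mu_t-M_t\le\Delta-H_j$. Therefore, with conditional probability at least $1/2$,
$$G_j\le\Delta-3H_j/4\le\Delta/2-H_j/4 .$$
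Two applications of Lemma E.1 now yield
$$u_j(\Delta/2)\ge\frac{H_j}{4s_j},\qquad u_j(\Delta)\ge u_j(\Delta/2)+\frac{\Delta}{2s_j}.$$
Since $\bar\Phi(y+y')\le e^{-yy'}\bar\Phi(y)$ for $y,y'\ge0$, and $G_j\le Z_t$, we get
$$\Pr\nolimits_t(G_j>\Delta)\le e^{-\Delta H_j/(8s_j^2)}\Pr\nolimits_t(G_j>\Delta/2)\le e^{-w_j/(8c_\varepsilon)}\Pr\nolimits_t(Z_t>\Delta/2).$$
The numbers $\log H_j$ are spaced $\log2$ apart, so $\sum_je^{-w_j/(8c_\varepsilon)}\le\varepsilon$ for small $c_\varepsilon$, uniformly in $\Delta$. Finally, if $Z_t>\Delta$, then either $x^*\in U_t(\Delta)$ or some $G_j$ exceeds $\Delta$. Equation (1) completes the proof. ∎

**Step 3: counting the queries in $U_t$.** In this step, multiplicative constants may depend on $\varepsilon$, but exponents do not.

Let $t$ be fine, and condition on $\mathcal D_t$ and on $x_{t+1}=x\in\mathcal X_j\setminus R_j$. The law of $f$ is still the posterior. By (5), the events $Z_t\le\Delta/4$ and $f(x)\ge\mu_t(x)$ hold together with probability at least $0.39$. They imply $r_{t+1}\le2H_j$. Hence, with $N(s,H)$ as in Lemma E.5,
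$$\sum_{t\ge0}\Pr(x_{t+1}\in U_t(\Delta))\le\mathbb E[N_{\rm co}]+3\sum_{j:\,s_j<1}N(s_j,2H_j).$$
There are $O(L)$ indices with $s_j<1$, and they satisfy $w_j+\log(e/s_j)=O(L)$. For these, Lemma E.5 gives
$$N(s_j,2H_j)\le Cw_j^C\Bigl(1+\frac{\sigma^2}{\Delta H_j}\Bigr)\Bigl(L+\min\{H_j,1\}^{\frac d\nu}(\Delta H_j)^{-\frac d{2\nu}}\Bigr).$$

The terms containing $L$ sum to at most $C(1+\sigma^2\Delta^{-2})L^C$. The other terms with $H_j>1$ sum to at most $C\Psi(\Delta)$, because $\sum_{H_j>1}w_j^CH_j^{-d/(2\nu)}\le C$. Those with $H_j\le1$ sum to at most
$$C\Delta^{-\frac d{2\nu}}\sum_{H_j\le1}w_j^CH_j^{\frac d{2\nu}}+C\sigma^2\Delta^{-1-\frac d{2\nu}}\sum_{H_j\le1}w_j^CH_j^{\frac d{2\nu}-1}.$$
The first sum is bounded. The second is bounded if $d>2\nu$, and is at most $CL^C\Delta^{d/(2\nu)-1}$ otherwise. Every power of $L$ is $O(\Delta^{-d/(2\nu)})$. Together with (4), this shows
$$\sum_{t\ge0}\Pr(x_{t+1}\in U_t(\Delta))\le C_\varepsilon B(\Delta),\qquad B(\Delta):=\Psi(\Delta)+\sigma^2\Delta^{-2}L^C .$$

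We have $B(\Delta/2)\le AB(\Delta)$ for a constant $A\ge1$ that does not depend on $\varepsilon$. Choose $\varepsilon=1/(2A)$. For each fixed $t$, iterate Lemma C.1. The remainder after $i$ steps is at most $\varepsilon^i$, which tends to zero. Summing over $t$ afterwards gives
$$\sum_{t\ge0}\Pr(Z_t>\Delta)\le\sum_{i\ge0}\varepsilon^iC_\varepsilon B(2^{-i}\Delta)\le2C_\varepsilon B(\Delta).\tag{6}$$

**Step 4: the waiting time.** By Gaussian symmetry,
$$\Pr\nolimits_t(f(\hat x_t)<M_t-\Delta/2)=\Pr\nolimits_t(f(\hat x_t)>M_t+\Delta/2)\le\Pr\nolimits_t(Z_t>\Delta/2).$$
Hence, for any query rule, $\mathbb E[W_\Delta]\le2\sum_t\Pr(Z_t>\Delta/2)$. For GP-TS, (6) bounds this by $CB(\Delta)$.

**Step 5: the hitting time.** Let $A_t=\{x:\Gamma_t(x)\le\Delta/4\}$, and let $F_t$ be the event that every point of $A_t$ is $\Delta$-good.

If $F_t$ fails, then $Z_t>\Delta/4$ or $\inf_{A_t}(f-\mu_t)<-\Delta/2$. By symmetry, the latter event is as likely as $\sup_{A_t}(f-\mu_t)>\Delta/2$, which implies $Z_t>\Delta/4$. Thus, $\Pr(F_t^c)\le2\Pr(Z_t>\Delta/4)$.

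We have $\max g_{t+1}\ge M_t$ with conditional probability at least $1/2$. At a fine time, (5) therefore gives $\Pr_t(x_{t+1}\in A_t)\ge1/3$. The event $\{\tau_\Delta>t\}\cap F_t$ is determined by $(f,\mathcal D_t)$, and $x_{t+1}$ is independent of $f$ given $\mathcal D_t$. Consequently,
$$\Pr(\tau_\Delta>t,\ F_t,\ t\text{ is fine})\le3\Pr(\tau_\Delta=t+1).$$
Summing over $t$ gives
$$\mathbb E[\tau_\Delta]\le3+\mathbb E[N_{\rm co}]+2\sum_{t\ge0}\Pr(Z_t>\Delta/4).$$
Equations (4) and (6) complete the proof. ∎

## D Proof of Theorem 3.4

**Rule (2).** Fix $t\ge1$. By Lemma E.2, outside an event of probability $C/t^2$, we have $|f-\mu_s|\le\psi_s(\sigma_s)$ for all $\lfloor t/2\rfloor\le s\le t$.

Assume these bounds, and write $v_s=\sigma_{s-1}(x_s)$ for $\lfloor t/2\rfloor<s\le t$. The function $\psi_t(v)$ increases in both $t$ and $v\in[0,1]$, and $\sigma_t(x_s)\le v_s$. Hence,
$$r_s\le2\psi_t(v_s),\qquad Z_t\le f^*-\mu_t(x_s)\le3\psi_t(v_s).$$
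If $\tau_\Delta>t$ or $Z_t>\Delta$, then $\psi_t(v_s)>\Delta/3$ for all these $s$. This implies $v_s>h_t$ and $r_s\le2b_tv_s$, where
$$h_t=\frac{c\Delta}{\log((t+2)/\Delta)},\qquad b_t=C\sqrt{\log((t+2)/\Delta)} .$$
Therefore, $P(h_t,b_t)\ge t/2$.

Lemma E.3 with $Q=\mathcal X$ gives the deterministic bound $P(h_t,b_t)\le Ch_t^{-C}$. Thus, $P(h_t,b_t)\ge t/2$ is impossible for $t>C\Delta^{-C}$. For smaller $t$, Markov's inequality and Lemma E.5 bound its probability by $\tilde O(1+\sigma^2\Delta^{-2})/t$. Summing over $t$ bounds both $\mathbb E[\tau_\Delta]$ and $\sum_t\Pr(Z_t>\Delta)$ as claimed. Step 4 of Appendix C then bounds $\mathbb E[W_\Delta]$.

**Median of GP-TS.** Let $t_0$ be the first fine time. It is a stopping time with $t_0\le N_{\rm co}$. By (3), $r_{t_0+1}\le4bh\le\Delta$ with probability at least $1-0.2-0.02=0.78$. Markov's inequality gives
$$\Pr(\tau_\Delta\le1+4\mathbb E[N_{\rm co}])\ge0.78-0.25>1/2,$$
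and (4) completes the proof. ∎

## E Supporting Lemmas

Assumptions 2.1 and 2.2 hold throughout, and the query rule is arbitrary. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

The Matérn spectral density is proportional to $(2\nu/\ell^2+\|\omega\|^2)^{-\nu-d/2}$. Its reproducing kernel Hilbert space (RKHS), with norm $\|\cdot\|_k$, is therefore the restriction of $H^{\nu+d/2}(\mathbb R^d)$ to $\mathcal X$. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals one for $\|x\|\le1/4$ and zero for $\|x\|\ge1/2$. By scaling, $\varphi_{z,w}=\varphi((\cdot-z)/w)$ satisfies $\|\varphi_{z,w}\|_k\le Cw^{-\nu}$ for $0<w\le2\sqrt d$.

For a bounded linear functional $\Lambda$ on the RKHS, the posterior variance of $\Lambda f$ is the minimum over $a\in\mathbb R^t$ of $\|\Lambda-\sum_sa_s\delta_{x_s}\|^2+\sigma^2\|a\|^2$. The Cauchy–Schwarz inequality then gives, for every nonzero $v$ in the RKHS,
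$$\operatorname{Var}(\Lambda f\mid\mathcal D_t)\ge\frac{(\Lambda v)^2}{\|v\|_k^2+\sigma^{-2}\sum_{s\le t}v(x_s)^2}.\tag{7}$$
If $\sigma=0$, we require $v$ to vanish at the queries and omit the sum.

**Lemma E.1** (Gaussian isoperimetry and Ehrhard's inequality; Bogachev, 1998, Chapter 4). *Let $G$ be the supremum of a bounded separable Gaussian process with arbitrary mean and variances at most $s^2$. Put $u(y)=\Phi^{-1}(\Pr(G\le y))$. Then $u(y+y')\ge u(y)+y'/s$ for $y'\ge0$, and $u$ is concave on every interval on which it is finite.*

The next lemma gives a confidence band with a pointwise logarithmic weight, as in Tuo and Wang (2022).

**Lemma E.2.** *There are constants $C_0,C_1\ge1$ such that, for $s\in(0,1]$,*
$$\mathbb E_t\sup_{x:\,\sigma_t(x)\le s}|f(x)-\mu_t(x)|\le C_0s\sqrt{\log(e/s)}.$$
*Moreover, for $p\in(0,1)$, with conditional probability at least $1-p$,*
$$|f(x)-\mu_t(x)|\le C_1\sigma_t(x)\sqrt{\log\bigl(e/(p\,\sigma_t(x))\bigr)}\qquad\text{for all }x\in\mathcal X .$$

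*Proof.* Conditioning reduces the variance of increments, and the prior canonical metric is Hölder continuous. The posterior covering numbers at scale $\eta\le1$ are thus at most $(C/\eta)^C$. Dudley's entropy bound gives the first claim.

For the second claim, apply the Borell–TIS inequality to each set $\{\sigma_t\le2^{-j}\}$, $j\ge0$, with failure probability $p2^{-j-1}$. For a given $x$, use the $j$ with $2^{-j-1}<\sigma_t(x)\le2^{-j}$, or let $j\to\infty$ if $\sigma_t(x)=0$. Both inequalities can be found in Adler and Taylor (2007). ∎

The following is an elliptical potential count (cf. Flynn and Reeb, 2025) whose main term has no logarithm. For $\sigma=0$, it is closely related to the greedy bounds of DeVore et al. (2013).

**Lemma E.3.** *For every cube $Q\subset\mathcal X$ of side $\rho$, every $s\in(0,1]$, and every query sequence,*
$$\#\{t:x_t\in Q,\ \sigma_{t-1}(x_t)>s\}\le C(1+\sigma^2/s^2)\bigl(\log(e/s)+\rho^ds^{-d/\nu}\bigr).$$

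*Proof.* Take any $n$ of these queries, with kernel matrix $K$. Put $\lambda=\sigma^2+s^2$ and $m=ns^2/\lambda$. Discarding the other observations and raising the noise variance to $\lambda$ can only increase posterior variances. The chain rule for determinants gives
$$\log\det(I+K/\lambda)\ge n\log(1+s^2/\lambda)\ge m/2 .$$

On a cube of side $w$, use tensor-product Lagrange interpolation of degree $q=\lceil\nu\rceil$ at equally spaced nodes. Its error on $e^{i\omega^\top x}$ is at most $C\min\{1,(w\|\omega\|)^{q+1}\}$. Integrating the square of this bound against the spectral density shows that its error on $f(x)$ has variance at most $Cw^{2\nu}$.

Let $V_j$ be the span in $L^2(\Pr)$ of the values of $f$ at the nodes of all dyadic subcubes of $Q$ of generation at most $j$. Projecting onto $V_0$ and onto the spaces $V_j\ominus V_{j-1}$ gives a decomposition $K=\sum_{j\ge0}K_j$ into positive semidefinite matrices with
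$$\operatorname{rank}K_j\le C2^{jd},\qquad\operatorname{tr}K_0\le n,\qquad\operatorname{tr}K_j\le Cn(\rho2^{-j})^{2\nu}\quad(j\ge1).$$
The map $A\mapsto\log\det(I+A)$ is subadditive on such matrices, and is at most $r\log(1+\operatorname{tr}A/r)$ whenever $r\ge\operatorname{rank}A$. With $y=m\rho^{2\nu}/s^2$, we obtain
$$m\le C\log(1+m/s^2)+C\sum_{j\ge1}2^{jd}\log\bigl(1+y2^{-j(2\nu+d)}\bigr)\le C\log(1+m/s^2)+Cy^{\frac d{2\nu+d}}.$$
The last step splits the sum at $2^{j(2\nu+d)}=y$. Solving for $m$ gives $m\le C(\log(e/s)+\rho^ds^{-d/\nu})$. Since $n=m(1+\sigma^2/s^2)$, the claim follows. ∎

**Lemma E.4.** *Let $\alpha=\min\{\nu,2\}$ and $H\in(0,1]$. Split $\mathcal X$ into cubes of side $\rho=1/\lceil H^{-1/\alpha}\rceil$. The expected number of cubes containing an $H$-good point is at most $C\log^C(e/H)$.*

*Proof.* Put $l=\log(e/H)$. For each cube, with center $z$, there is a function $v_z$ with $\|v_z\|_k\le Cl$ such that
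$$v_z(x)-v_z(y)\ge c\|y-z\|^\alpha$$
whenever $x$ lies in the cube, $y\in\mathcal X$, and $\|y-z\|\ge C\rho$. We construct it as follows.

- If $\nu>2$, take $v_z=k(z,\cdot)$, and use $1-k(z,y)\asymp\|y-z\|^2$ on $\mathcal X$.
- If $\nu\le2$, take $v_z=\sum_ww^\nu\varphi_{z,w}$, summed over $w=2^{j+1}\sqrt d\rho\le2\sqrt d$ with $j\ge0$. There are $O(l)$ terms, each of bounded norm, and each is maximal throughout the cube. The term with $\|y-z\|<w\le2\|y-z\|$ vanishes at $y$.

Choose $\kappa=cl^{-3/2}$ so that $\|\kappa v_z\|_k^2\le1/l$. Suppose that the cube contains an $H$-good point $x$. Every maximizer $y$ of $f+\kappa v_z$ then satisfies $\kappa(v_z(x)-v_z(y))\le H$. Hence, $\|y-z\|\le R:=C\rho\kappa^{-1/\alpha}$.

For any measurable set $B$ of functions, the Cameron–Martin formula and Hölder's inequality with exponent $l+1$ give
$$\Pr(f+\kappa v_z\in B)\le e^{1/2}\Pr(f\in B)^{1-\frac1{l+1}}\le C\bigl(\Pr(f\in B)+\rho^d\bigr),$$
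where we used $\rho^{-d/(l+1)}\le C$. Therefore, the expected number of cubes is at most
$$C\sum_z\bigl(\Pr(\|x^*-z\|\le R)+\rho^d\bigr)\le C(R/\rho)^d\le Cl^C .\qquad∎$$

**Lemma E.5.** *For $s,h\in(0,1]$, $H>0$, and $b\ge1$, define*
$$N(s,H)=\mathbb E\,\#\{t:\sigma_{t-1}(x_t)>s,\ r_t\le H\},$$
$$P(h,b)=\#\{t:\sigma_{t-1}(x_t)>h,\ r_t\le4b\,\sigma_{t-1}(x_t)\}.$$
*Then, with $\bar H=\min\{H,1\}$,*
$$N(s,H)\le C(1+\sigma^2/s^2)\log^C(e/\bar H)\bigl(\log(e/s)+(\bar H/s)^{d/\nu}\bigr),$$
$$\mathbb E[P(h,b)]\le C(1+\sigma^2/h^2)\,b^{d/\nu}\log^C(e/h).$$

*Proof.* If $H>1$, apply Lemma E.3 to $\mathcal X$. If $H\le1$, apply it to every cube counted in Lemma E.4, and use $\rho^d\le H^{d/\alpha}\le H^{d/\nu}$. This proves the first bound. The second follows from
$$\mathbb E[P(h,b)]\le\sum_{j\ge0:\ 2^jh<1}N(2^jh,\ 8b\,2^jh).\qquad∎$$
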